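# Universally minimax off-policy estimation with calibrated importance weighting

Claude

*Autonomous unpublished manuscript*

**Keywords:** Off-policy estimation; Importance weighting; Integral probability metrics; Parameter-free estimation; Dvoretzky–Kiefer–Wolfowitz inequality

## Abstract

We study how to estimate the entire distribution of outcomes under a target policy from samples collected under a behavioral policy. We first determine the minimax error, up to absolute constants, for *every* pair of policies, *every* bounded class of test functions, and *every* sample size and confidence level. No moment of the importance weight is assumed finite. We then show that a single reweighting of the sample attains all these minimax errors at once. It is a power-mean correction whose level is set so that the corrected weights average to one. It has no parameter and uses only the observed weights, yet it matches estimators that know both policies, the class, and the confidence level. It is smooth, and its gradient concentrates around the policy gradient at the same rate as a mean. For real outcomes, it satisfies a Dvoretzky–Kiefer–Wolfowitz inequality with tail $8\exp(-n\epsilon^2/(2I_2))$, where $I_2$ is the second moment of the weight. No estimator based on weights and outcomes alone can improve the constant in this exponent.

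## 1. Introduction

Data logged under one policy are routinely used to assess another. The quantity of interest may be an expected reward, but it may equally be a distribution function, a risk measure, or a policy gradient [4,13]. Each of these tasks asks for the expectations of a whole class of functions under the target policy.

When the two policies coincide, the empirical distribution serves all such tasks without tuning. When they differ, its natural replacement is *importance weighting* (IW), whose heavy tails allow only polynomial concentration. Metelli, Russo, and Restelli [19] proved that self-normalization does not remove this defect. They proposed a differentiable *power-mean* (PM) correction, which estimates one expectation at the optimal rate in the worst case over pairs of policies with a given moment $I_\alpha$ of the weight.

That correction is tuned using $\alpha$, $I_\alpha$, and the confidence level. Its data-driven version still needs $\alpha$ and the confidence level, and its guarantee requires a higher moment and a large sample. Fully data-driven tuning is described in [19] as largely open. A worst-case guarantee for one expectation also leaves open what can be achieved for the policies at hand, or for a class of functions. We therefore ask:

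*Is there one reweighting of the sample that is minimax for every pair of policies, every class of functions, and every confidence level?*

**Original contributions.** We show that there is.

- We prove a lower bound for each pair of policies and each bounded class. It applies to estimators that know everything except how outcomes are generated (Section 3).
- We show that a parameter-free estimator that ignores the scale of the weights can concentrate only polynomially (Section 4).
- We introduce the *calibrated power-mean* (CPM) reweighting and prove our main result, Theorem 5.2: it matches the lower bound in all these problems simultaneously, and for every nondecreasing loss. We also prove concentration of its gradient (Section 5).
- We prove an off-policy Dvoretzky–Kiefer–Wolfowitz (DKW) inequality and show that its exponent is optimal (Section 6).

Section 7 discusses earlier work. Proofs omitted from the main text are in Appendix A.

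## 2. Preliminaries

This section defines the estimation problem (Section 2.1) and the quantities that govern it (Section 2.2), and recalls two inequalities (Section 2.3).

### 2.1. Off-policy estimation of a distribution

Let $P\ll Q$ be the target and behavioral distributions on a measurable space $\mathcal Y$. Write $\omega=dP/dQ$ and $I_\alpha=\mathbb E_Q[\omega^\alpha]$. An unknown Markov kernel $\kappa$ maps each $y$ to an *outcome* $z\in\mathcal Z$. We observe $n$ independent pairs with $y_i\sim Q$ and $z_i\sim\kappa(\cdot|y_i)$, and set $\omega_i=\omega(y_i)$. The goal is to estimate

$$\nu=\int\kappa(\cdot|y)\,P(dy).$$

In a contextual bandit, $y$ is a context–action pair and $z$ is the reward. In an episodic problem, $y$ is a trajectory. Taking $z=y$ gives the setting of [19].

A *test class* $\mathcal F$ is a countable family of measurable functions $f:\mathcal Z\to[0,1]$ with $\sup_{f,z,z'}|f(z)-f(z')|=1$. Any nontrivial countable class of uniformly bounded oscillation takes this form after shifting and scaling. Writing $\nu(f)=\int f\,d\nu$, the error of an estimate $\overline\nu$ is

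$$\|\overline\nu-\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\overline\nu(f)-\nu(f)|.$$

Examples include the error of a bounded mean in any separable normed space, the Kolmogorov distance, kernel mean discrepancies, and the Wasserstein-1 distance on a bounded separable metric space.

An *informed estimator* is any measurable, possibly randomized, map from the data to $\mathbb R^{\mathcal F}$. It may depend on $P$, $Q$, $\mathcal F$, and the confidence level. The *minimax error* is

$$\mathfrak M(\delta)=\inf\Big\{t:\ \text{some informed }\overline\nu\text{ has }\sup_\kappa\mathbb P\big(\|\overline\nu-\nu\|_{\mathcal F}>t\big)\le\delta\Big\}.$$

Here $P$ and $Q$ are fixed. A *weight-based estimator* is a function of $(\omega_i,z_i)_{i\le n}$ alone.

### 2.2. The weight profile

We sort $\mathcal Y$ by decreasing weight and cut it into $2n$ cells of equal behavioral mass. Formally, let $V$ be uniform on $(0,1)$ and independent of $y$, and put

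$$U=Q(\omega>\omega(y))+V\,Q(\omega=\omega(y)),\qquad J=\lceil 2nU\rceil .$$

Under $Q$, the variable $U$ is uniform and $\omega(y)=\omega^\downarrow(U)$ almost surely, where $\omega^\downarrow$ is the nonincreasing rearrangement of $\omega$. We call $J$ the *cell* of the sample.

**Definition 2.1** *(Weight Profile).* The profile of $(P,Q)$ is the nonincreasing probability vector

$$a_j=\mathbb E_Q[\omega\mathbf 1\{J=j\}]=\int_{(j-1)/2n}^{j/2n}\omega^\downarrow(u)\,du,\qquad j\le 2n,$$

with $a_j=0$ for $j>2n$. For integers $k\ge1$, define

$$A_k=\sum_{j\le k}a_j,\qquad \rho_k=A_k+\Big(k\sum_{j>k}a_j^2\Big)^{1/2}.$$

Thus $a_j$ is the target mass of cell $j$. For a finitely supported sequence $b$, let

$$\mathcal N_{\mathcal F}(b)=\sup_{(z_j,z_j')_j}\mathbb E\Big\|\sum_j\varepsilon_jb_j(\delta_{z_j}-\delta_{z'_j})\Big\|_{\mathcal F},$$

where the $\varepsilon_j$ are independent uniform signs and $\delta_z$ is a point mass. The minimax error will turn out to be

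$$R_k=\mathcal N_{\mathcal F}(a)+\rho_k,\qquad k\approx\log(1/\delta).$$

**Lemma 2.1.** *The following hold.*

*(i) $\mathcal N_{\mathcal F}$ is a permutation-invariant seminorm, nondecreasing in each $|b_j|$, and $\mathcal N_{\mathcal F}(b)\le\|b\|_1$.*

*(ii) $\|a\|_2\le\rho_k$, and $R_{k'}\le\sqrt{2k'/k}\,R_k$ for $k'\ge k$.*

*(iii) On cell $j\ge2$ we have $\omega\le2na_{j-1}$. Moreover, $\mathbb E_Q[\omega^2\mathbf 1\{J>k\}]\le2n\rho_k^2/k$.*

*(iv) For every $\alpha\in(1,2]$, we have $\rho_k\le2I_\alpha^{1/\alpha}(k/n)^{1-1/\alpha}$.*

### 2.3. Two standard inequalities

Suppose martingale increments $d_i$ satisfy $|d_i|\le b$, and their conditional variances sum to at most $v$. The Bernstein–Freedman inequality [11] gives

$$\mathbb P\Big(\sum_i d_i>\sqrt{2vk}+\tfrac23bk\Big)\le e^{-k}.\tag{1}$$

For two probability laws and any event $E$, data processing gives

$$\mathbb P(E)\log\frac1{\mathbb P'(E)}\le \mathrm{KL}(\mathbb P\|\mathbb P')+\log2.\tag{2}$$

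## 3. Minimax concentration lower bound for every pair and class

In this section, we construct one prior that is hard at all confidence levels.

**Theorem 3.1** *(Minimax Lower Bound). For every $P\ll Q$, test class $\mathcal F$, and $n\ge1$, there is a finitely supported prior on kernels under which every informed estimator satisfies*

$$\mathbb P\big(\|\overline\nu-\nu\|_{\mathcal F}\ge R_k/30\big)>e^{-5k}\qquad\text{for all integers }k\ge1.$$

**Proof.** Fix a configuration of points $(x_j,x_j')_{j\le2n}$ in $\mathcal Z$ and draw uniform signs $\varepsilon$. Given $y$, the kernel $\kappa_\varepsilon$ draws $V$ and computes the cell $J$. It returns $x_J$ if $\varepsilon_J=1$ and $x'_J$ otherwise. The target is then

$$\nu_\varepsilon=\tfrac12\sum_ja_j(\delta_{x_j}+\delta_{x'_j})+\tfrac12S,\qquad S=\sum_j\varepsilon_ja_j(\delta_{x_j}-\delta_{x'_j}).$$

The sample visits at most $n$ cells. Choose a set $B$ of $n$ unvisited cells uniformly at random, and let $S_B$ be the part of $S$ indexed by $B$. The sampled cells are independent and uniform, so $B$ is a uniform $n$-subset, independent of $\varepsilon$. Hence $S_B$ and $S-S_B$ have the same law, and

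$$2\,\mathbb P(\|S_B\|_{\mathcal F}\ge t/2)\ge\mathbb P(\|S\|_{\mathcal F}\ge t).$$

Reversing the signs in $B$ preserves the joint law, leaves the data unchanged, and subtracts $S_B$ from the target. The estimate is at distance at least $\|S_B\|_{\mathcal F}/2$ from one of the two targets. Therefore

$$\mathbb P\big(\|\overline\nu-\nu_\varepsilon\|_{\mathcal F}\ge t/4\big)\ge\tfrac14\,\mathbb P(\|S\|_{\mathcal F}\ge t).\tag{P.1}$$

The prior uses each of the following two configurations with probability $1/2$.

*First configuration.* Choose the points so that $\mathbb E\|S\|_{\mathcal F}\ge\frac45\mathcal N_{\mathcal F}(a)$. Rademacher sums in any seminormed space satisfy $\mathbb E\|S\|^2\le2(\mathbb E\|S\|)^2$ [16]. By the Paley–Zygmund inequality, $\|S\|_{\mathcal F}\ge\frac25\mathcal N_{\mathcal F}(a)$ with probability at least $1/8$. By (P.1), under the prior the error is at least $\mathcal N_{\mathcal F}(a)/10$ with probability at least $1/64$.

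*Second configuration.* Take all pairs equal to one pair $(x,x')$ with $\|\delta_x-\delta_{x'}\|_{\mathcal F}\ge4/5$. Split the indices into residue classes modulo $k$, and set $s_g^2=\sum_{r\ge0}a_{g+rk}^2$ for $1\le g\le k$. Since $a$ is nonincreasing,

$$s_g\ge a_g,\qquad s_g^2\ge s_k^2\ge\frac1k\sum_{j>k}a_j^2.$$

It follows that $\sum_gs_g\ge\rho_k/2$.

A real Rademacher sum of variance $s^2$ has fourth moment at most $3s^4$. By Paley–Zygmund and symmetry, it is at least $s/2$ with probability at least $3/32$. The classes are independent, so $\sum_j\varepsilon_ja_j\ge\rho_k/4$ with probability at least $(3/32)^k$. On this event $\|S\|_{\mathcal F}\ge\rho_k/5$. By (P.1), under the prior the error is at least $\rho_k/20$ with probability at least $\frac18(3/32)^k$.

Both probabilities exceed $e^{-5k}$, and $\max\{\mathcal N_{\mathcal F}(a)/10,\rho_k/20\}\ge R_k/30$. □

## 4. Polynomial concentration of scale-invariant estimators

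In this section, we identify the information that a parameter-free estimator must use. Call a weight-based estimator *scale-invariant* if multiplying all weights by one positive constant leaves it unchanged. Self-normalization is an example, and it remains one if the largest weights are first clipped at a sample quantile.

**Theorem 4.1** *(Scale Invariance Forces Polynomial Tails). Let $(\overline\mu_n)_n$ be scale-invariant estimators of the mean $\mu$ of $\nu$. Suppose that a function $g:(0,1)\to[0,\infty)$ satisfies*

$$\mathbb P\big(|\overline\mu_n-\mu|>g(\delta)\sqrt{I_2/n}\big)\le\delta$$

*for all $n$, all $\delta$, and all problems with binary outcomes. Then there is $c>0$ such that $g(\delta)\ge(4\delta)^{-c}$ for all sufficiently small $\delta$.*

The polynomial behavior found for self-normalization in [19, Theorem 4.4] is thus shared, with some exponent, by all estimators of this kind. What they discard is the identity $\mathbb E_Q[\omega]=1$. We now use this identity to choose the correction.

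## 5. Calibrated power-mean correction of importance weighting

This section introduces the estimator (Section 5.1), proves its optimality (Section 5.2), and studies its gradient (Section 5.3).

### 5.1. Calibrated power-mean weights

Let $c(u)=1$ for $u\le2$ and $c(u)=1+ue^{-1/(u-2)}$ for $u>2$. For a level $M>0$, define

$$h_M(w)=c(M/n)\,\frac{w}{\sqrt{1+(w/M)^2}},\qquad \nu_M=\frac1n\sum_{i=1}^nh_M(\omega_i)\,\delta_{z_i}.$$

Up to a factor that does not depend on $w$, this is the PM weight of [19] with $s=-2$ and $\lambda=1/(1+M^2)$. The smooth factor $c$ matters only when the observed weights carry too little mass.

**Definition 5.1** *(CPM Reweighting).* If some $\omega_i$ is positive, let $\widehat M$ solve

$$\frac1n\sum_{i=1}^nh_{M}(\omega_i)=1,\tag{3}$$

and set $\widehat\omega_i=h_{\widehat M}(\omega_i)$. Otherwise set every $\widehat\omega_i=1$. The CPM estimator is the probability measure

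$$\widehat\nu=\frac1n\sum_{i=1}^n\widehat\omega_i\,\delta_{z_i}.$$

The left side of (3) increases from $0$ to $\infty$ and has a positive derivative. The root is therefore unique, can be found by bisection, and is a $C^\infty$ function of the nonzero weight vector. When $P=Q$, the estimator is the empirical distribution.

The next lemma shows that calibration is never worse than the best level in hindsight. Write $\mathcal F^\pm=\mathcal F\cup\{1-f:f\in\mathcal F\}$.

**Lemma 5.1** *(Oracle Inequality). For every sample and every test class,*

$$\|\widehat\nu-\nu\|_{\mathcal F}\le\inf_{M>0}\|\nu_M-\nu\|_{\mathcal F^\pm}.$$

**Proof.** Fix $M$ and let $\Delta=\|\nu_M-\nu\|_{\mathcal F^\pm}$. All corrected weights are nondecreasing in the level, so either $\widehat\nu\ge\nu_M$ or $\widehat\nu\le\nu_M$ as measures. This also holds when all $\omega_i$ vanish.

In the first case, $\widehat\nu(f)\ge\nu(f)-\Delta$ and $\widehat\nu(1-f)\ge\nu(1-f)-\Delta$. Both $\widehat\nu$ and $\nu$ have mass one, so $|\widehat\nu(f)-\nu(f)|\le\Delta$. The second case is symmetric. □

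### 5.2. Concentration properties

By Lemma 5.1, the analysis may choose a level using quantities that the estimator never sees.

**Theorem 5.1** *(Concentration of CPM). For every $P\ll Q$, kernel $\kappa$, test class $\mathcal F$, and integers $n,k\ge1$,*

$$\mathbb P\big(\|\widehat\nu-\nu\|_{\mathcal F}>13R_k\big)\le e^{-k}.$$

**Proof.** Write $\rho=\rho_k$. The error is at most one, so assume $\rho<1$. Take $M=2n\rho/k\le2n$, for which $c(M/n)=1$, and put $b_i=h_M(\omega_i)/n$.

*Bias and variance.* We have $h_M(w)\le\min\{w,M\}$. Also $w-h_M(w)\le w^2/(2M)$, because $1-(1+u^2)^{-1/2}\le u^2/(1+u^2)\le u/2$. Splitting on $\{J\le k\}$ and using Lemma 2.1(iii) gives

$$\|\mathbb E\nu_M-\nu\|_{\mathcal F^\pm}\le\mathbb E_Q[\omega-h_M(\omega)]\le A_k+\frac{n\rho^2}{kM}\le\frac32\rho,\tag{P.2}$$

$$b_i\le\frac{2\rho}k,\qquad\sum_i\mathbb Eb_i^2\le\frac1n\Big(\frac{k}{2n}M^2+\frac{2n\rho^2}k\Big)=\frac{4\rho^2}k.\tag{P.3}$$

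*Comparison with the profile.* Let $C_j$ count the samples in cells $1,\dots,j$. Let $\Lambda$ be the least positive integer such that $C_j\le\Lambda(j-1)$ for all $2\le j\le2n$. Since $\mathbb E2^{C_j}=(1+j/2n)^n\le e^{j/2}$, for integers $\ell\ge2$ we have

$$\mathbb P(\Lambda>\ell)\le\sum_{j\ge2}e^{j/2}\,2^{-\ell(j-1)-1}=\frac{(e/2)\,2^{-\ell}}{1-\sqrt e\,2^{-\ell}}\le\frac52\,2^{-\ell}.$$

Hence $\mathbb E\Lambda\le13/4$.

List the samples outside the first $k$ cells by increasing cell index. The $r$-th lies in a cell $j\ge2$ with $r\le C_j\le\Lambda(j-1)$. By Lemma 2.1(iii), its coefficient $b_i$ is at most $2a_{j-1}\le2a_{\lceil r/\Lambda\rceil}$. The sequence $(a_{\lceil r/\Lambda\rceil})_r$ is a sum of $\Lambda$ permuted copies of $a$. The coefficients of the samples in the first $k$ cells have expected sum at most $kM/(2n)=\rho$. Lemma 2.1(i) now yields

$$\mathbb E\,\mathcal N_{\mathcal F}(b)\le\rho+2\,\mathbb E[\Lambda]\,\mathcal N_{\mathcal F}(a)\le\rho+\tfrac{13}2\mathcal N_{\mathcal F}(a).$$

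*Expected fluctuation.* Let $Z=\|\nu_M-\mathbb E\nu_M\|_{\mathcal F^\pm}$. Symmetrize, and write $\delta_{z_i}=(\delta_{z_i}-\delta_{z_0})+\delta_{z_0}$ for a fixed point $z_0$. The seminorms of $\mathcal F$ and $\mathcal F^\pm$ agree on measures of mass zero. Thus

$$\mathbb EZ\le2\,\mathbb E\Big\|\sum_i\varepsilon_ib_i\delta_{z_i}\Big\|_{\mathcal F^\pm}\le2\,\mathbb E\,\mathcal N_{\mathcal F}(b)+2\,\mathbb E\Big|\sum_i\varepsilon_ib_i\Big|\le13\,\mathcal N_{\mathcal F}(a)+6\rho,\tag{P.4}$$

where the last step uses (P.3).

*Deviation.* Let $Z^{(i)}=\|\nu_M-b_i\delta_{z_i}-\mathbb E\nu_M\|_{\mathcal F^\pm}$. It does not depend on sample $i$, and $|Z-Z^{(i)}|\le b_i$. If $\mathbb E_i$ conditions on the first $i$ samples, the Doob increments of $Z$ are

$$d_i=(\mathbb E_i-\mathbb E_{i-1})[Z-Z^{(i)}].$$

They satisfy $|d_i|\le4\rho/k$ and $\mathbb E_{i-1}d_i^2\le\mathbb Eb_i^2$. By (1) and (P.3), with probability at least $1-e^{-k}$,

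$$Z-\mathbb EZ\le(\sqrt8+8/3)\rho\le\tfrac{11}2\rho.$$

Adding (P.2) and (P.4) gives $\|\nu_M-\nu\|_{\mathcal F^\pm}\le13R_k$. Lemma 5.1 completes the proof. □

Combining the two bounds gives our main result.

**Theorem 5.2** *(Universal Minimax Optimality). Fix any $P\ll Q$, any test class $\mathcal F$, and any $n\ge1$.*

*(i) For every $\delta\in(0,e^{-5}]$ and $k=\lceil\log(1/\delta)\rceil$,*

$$\frac{R_k}{135}\le\mathfrak M(\delta)\le13R_k,$$

*and the CPM estimator achieves the upper bound.*

*(ii) For every nondecreasing loss $\ell:[0,\infty)\to[0,\infty)$,*

$$\sup_\kappa\mathbb E\,\ell\Big(\frac{\|\widehat\nu-\nu\|_{\mathcal F}}{1250}\Big)\le150\,\inf_{\overline\nu\ \mathrm{informed}}\ \sup_\kappa\mathbb E\,\ell\big(\|\overline\nu-\nu\|_{\mathcal F}\big).$$

**Proof.** (i) The upper bound is Theorem 5.1. Put $k_0=\lfloor\log(1/\delta)/5\rfloor\ge1$. Then $e^{-5k_0}\ge\delta$ and $k\le10k_0$. Theorem 3.1 and Lemma 2.1(ii) give

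$$\mathfrak M(\delta)\ge\frac{R_{k_0}}{30}\ge\frac{R_k}{30\sqrt{20}}\ge\frac{R_k}{135}.$$

(ii) Fix $t\ge0$. If $R_j\le30t$, then $13R_{5j}\le13\sqrt{10}\,R_j\le1250t$. In that case the error of $\widehat\nu$ exceeds $1250t$ with probability at most $e^{-5j}$. If this holds for every $j$, the probability is zero.

Otherwise, let $j\ge0$ be the least integer with $R_{j+1}>30t$. Under the prior of Theorem 3.1, any informed estimator has error above $t$ with probability at least $e^{-5(j+1)}$. In both cases, for every $\kappa$ and $\overline\nu$,

$$\mathbb P_\kappa\big(\|\widehat\nu-\nu\|_{\mathcal F}>1250t\big)\le e^5\,\mathbb P_{\rm prior}\big(\|\overline\nu-\nu\|_{\mathcal F}>t\big).$$

Taking limits gives the same comparison with non-strict inequalities in the events. The prior does not depend on $t$, so integrating over the level sets of $\ell$ proves the claim. □

For bounded means in Hilbert spaces, including kernel mean embeddings, Jensen's inequality gives $\mathcal N_{\mathcal F}(a)\le\|a\|_2$. For the Kolmogorov distance, Doob's inequality gives $\mathcal N_{\mathcal F}(a)\le4\|a\|_2$. In all these cases the minimax error is of order $\rho_k$.

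In particular, for one function $f$ with values in $[0,1]$, we may take $f(z)$ as the outcome. Lemma 2.1(iv) then shows that, with probability at least $1-e^{-k}$,

$$|\widehat\nu(f)-\nu(f)|\le52\inf_{\alpha\in(1,2]}I_\alpha^{1/\alpha}(k/n)^{1-1/\alpha}.$$

This is the rate of [19, Theorems 5.1 and 6.1], for all $\alpha$ at once. It needs no tuning, higher moment, or minimum sample size.

For larger classes, off-policy rates follow from on-policy ones. Let $r_{\mathcal F}(j)=\mathcal N_{\mathcal F}(1/j,\dots,1/j)$, with $j$ entries, denote the worst-case Rademacher complexity.

**Corollary 5.1** *(Rates under a Moment Bound). Let $\alpha\in(1,2]$, $\gamma=1-1/\alpha$, $I\ge2$, and $n_*=nI^{-1/(\alpha-1)}$. Suppose $r_{\mathcal F}(j)\asymp j^{-\beta}$ with $0<\beta\ne\gamma$. For $5\le\log(1/\delta)\le n_*$,*

$$\sup_{(P,Q):\,I_\alpha\le I}\mathfrak M(\delta)\asymp n_*^{-\beta}+\Big(\frac{\log(1/\delta)}{n_*}\Big)^{\gamma},$$

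*and CPM attains this rate. The constants depend only on $\alpha$ and $\mathcal F$.*

For the Wasserstein-1 distance on $[0,1]^d$ with $d\ge3$, we have $\beta=1/d$: chaining gives the upper bound [30], and a grid of $2j$ points gives the lower bound. At fixed confidence, heavy tails therefore worsen the exponent of $n$ when $d<\alpha/(\alpha-1)$, and leave it unchanged when $d>\alpha/(\alpha-1)$.

### 5.3. Differentiability

Let the target $P_\theta$ depend on $\theta$ in an open convex subset of $\mathbb R^d$. Assume that $\omega_\theta(y)$ is continuously differentiable in $\theta$, with $\nabla\omega_\theta=\omega_\theta g_\theta$ and $\|g_\theta(y)\|_2\le G$. For a reward $f:\mathcal Z\to[0,1]$, write $\mu(\theta)=\nu_\theta(f)$ and $\widehat\mu(\theta)=\widehat\nu_\theta(f)$. The level $\widehat M$ is recalibrated at each $\theta$.

**Theorem 5.3** *(Gradient Concentration). The function $\widehat\mu$ is continuously differentiable, and $\|\nabla\widehat\mu\|_2\le G$. For each $\theta$ and each integer $k\ge1$, with probability at least $1-4e^{-k}$,*

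$$\|\nabla\widehat\mu(\theta)-\nabla\mu(\theta)\|_2\le100\,G\rho_k,$$

*where $\rho_k$ is computed for $(P_\theta,Q)$.*

Neither bound depends on $d$. The first also does not depend on $n$, whereas the gradient bound for tuned PM weights in [19] grows as $n^{1/\alpha}$.

## 6. The exact price of removing the parameters

In this section, outcomes are real and $I_2<\infty$. We determine the best subgaussian constant available to weight-based estimators. Let $\widehat F$ and $F$ be the distribution functions of $\widehat\nu$ and $\nu$.

The exponent $s=-2$ is chosen because it fits within the envelope of Catoni [3].

**Lemma 6.1.** *The function $\psi(u)=u/\sqrt{1+u^2/3}$ satisfies $e^{\psi(u)}\le1+u+u^2/2$ for all real $u$.*

**Theorem 6.1** *(Off-Policy DKW Inequality). For all $P\ll Q$, $\kappa$, $n\ge1$, and $\epsilon>0$,*

$$\mathbb P\Big(\sup_t|\widehat F(t)-F(t)|>\epsilon\Big)\le8\exp\Big(-\frac{n\epsilon^2}{2I_2}\Big).$$

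**Proof.** Put $x=n\epsilon^2/(2I_2)$. The claim is trivial unless $\epsilon<1$ and $x>2$. Set $\tau=\epsilon/I_2=2x/(n\epsilon)>4/n$ and $M=\sqrt3/\tau<n$. Then $\tau h_M(w)=\psi(\tau w)$.

By right continuity, it suffices to consider rational $t$. Let $\mathcal H$ be either of the nested families $\{(-\infty,t]\}$ and $\{(t,\infty)\}$, and let $\sigma=\pm1$. By Lemma 5.1, it is enough to prove, in each of these four cases, that

$$\mathbb P\big(\exists H\in\mathcal H:\ \sigma(\nu_M(H)-\nu(H))>\epsilon\big)\le2e^{-x}.\tag{P.5}$$

By monotone convergence, we may restrict to a finite chain $H_1\subset\dots\subset H_r$.

Extend the sample to an infinite i.i.d. sequence, and define

$$T_\ell(H)=\sum_{i\le\ell}\psi(\tau\omega_i)\mathbf 1\{z_i\in H\},\qquad E_\ell=\big\{\exists j:\ \sigma(T_\ell(H_j)-n\tau\nu(H_j))>n\tau\epsilon\big\}.$$

The event in (P.5) is $E_n$, and $E_\ell$ is monotone in $\ell$. Let $L$ be an independent Poisson variable of mean $n$. Since $n$ is a median of $L$ [6], we have $\mathbb P(E_n)\le2\,\mathbb P(E_L)$.

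The sequence $T_L(H_j)$ has independent increments. By Lemma 6.1 and the oddness of $\psi$,

$$\log\mathbb Ee^{\sigma T_L(H)}=n\,\mathbb E\big[(e^{\sigma\psi(\tau\omega)}-1)\mathbf 1\{z\in H\}\big]\le\sigma n\tau\nu(H)+\frac{n\tau^2I_2}2.$$

Hence $e^{\sigma T_L(H_j)}/\mathbb Ee^{\sigma T_L(H_j)}$ is a nonnegative martingale of mean one. On $E_L$, it exceeds $\exp(n\tau\epsilon-n\tau^2I_2/2)=e^x$ for some $j$. Doob's inequality gives $\mathbb P(E_L)\le e^{-x}$, which proves (P.5). □

For outcomes in $[0,1]$, integrating over $t$ gives the same bound for the mean. The exponent is optimal even for this easier task.

**Theorem 6.2** *(Optimality of the Constant). Suppose that weight-based estimators $(\overline\mu_n)_n$ and constants $C,c>0$ satisfy*

$$\mathbb P(|\overline\mu_n-\mu|>\epsilon)\le C\exp(-cn\epsilon^2/I_2)$$

*for all $n$, all $\epsilon>0$, and all problems with binary outcomes. Then $c\le1/2$.*

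For comparison, suppose that $\epsilon$ and $I_2$ are known, and put $\tau=4\epsilon/I_2$. By Lemma 6.1 and a Chernoff bound, the estimator $\frac12+\frac1{n\tau}\sum_i\psi(\tau\omega_i(z_i-\frac12))$ has tail at most $2\exp(-2n\epsilon^2/I_2)$. Relative to this guarantee, removing all parameters costs exactly a factor of two in the leading constant of the error.

## 7. Related works

### 7.1. Minimax theory and distributional estimation

The closest lower bounds concern the mean squared error of one expectation. Wang et al. [27] treat contextual bandits under moment conditions. Ma et al. [17] characterize the risk for every pair of policies on finitely many actions, and attain it with a Switch estimator built from both policies. Theorem 5.2 covers arbitrary spaces, function classes, and losses, using the observed weights alone. Chatterjee and Diaconis [5] and Agapiou et al. [1] study the sample size needed by uncorrected weights.

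Off-policy estimation of distribution functions is studied in [4,13,26,28]. The DKW-type bounds of Huang et al. [13] involve the largest possible weight. Waudby-Smith et al. [28] construct confidence bands at a prescribed level and allow unbounded weights. Theorem 6.1 concerns one point estimator at all levels, as the on-policy inequality does [18]. Coste and Goldman [7] obtain Wasserstein scaling laws for self-normalized sampling.

### 7.2. Importance weighting transformations

Truncation [14,23], PM [19], and logarithmic smoothing [24] concentrate exponentially once tuned. PM weights have also been used for policy gradients [20]. Data-driven rules include adaptive winsorization [22] and Pareto smoothing [25]. Table 1 summarizes the comparison.

Adjusting weights to match a known total is classical [8,12]. The closest estimator is the empirical likelihood estimator of Karampatziakis et al. [15], whose weights have the harmonic PM form. Bottou et al. [2] bound the bias of clipping by the missing weight, which is the precursor of Lemma 5.1. Our contribution is the optimality of a monotone calibration over all pairs and classes, together with the sharp constant.

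**Table 1.** Inputs and guarantees of several estimators.

| Estimator | Inputs beyond the sample | Guarantee |
|---|---|---|
| IW, self-normalized [19] | None | Polynomial tails |
| Truncation [23], PM [19] | $\delta,\alpha,I_\alpha$ | One mean, worst-case pair |
| Data-driven PM [19] | $\delta,\alpha$ | As above, for $I_{\alpha-s}<\infty$ and large $n$ |
| Logarithmic smoothing [24] | $\delta$, a second moment | One mean, subgaussian |
| Switch [17] | $P,Q$ | One mean, each finite pair, squared error |
| **CPM** | **None** | **Each pair, class, and confidence level** |

### 7.3. Probabilistic tools

The quantity $\rho_k$ and the grouping argument in Theorem 3.1 come from the theory of Rademacher tails of Montgomery-Smith [21] and its vector version [10]. The martingale argument in Theorem 5.1 is due to Yurinskii [29]. Theorem 4.1 adapts the Poisson argument of Devroye et al. [9] against confidence-independent subgaussian mean estimation.

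## 8. Discussion and conclusions

Off-policy sampling has a counterpart of the empirical distribution. The weight profile determines the minimax error for every bounded class, and one smooth, parameter-free reweighting attains it.

The results assume independent samples and exact weights. Optimality is over all outcome kernels, so a correct structural model of the outcomes can still help. The constants in Theorem 5.2 are not optimized, and we have not evaluated the estimator numerically. Extending the characterization to estimated or adaptively chosen behavioral policies is left open.

## Appendix A. Proofs and derivations

### A.1. Proofs of Section 2

**Proof of Lemma 2.1.** (i) A finite-valued supremum of seminorms is a seminorm. Permutation invariance and the $\ell_1$ bound follow from the definition. The function is convex and even in each coordinate, hence nondecreasing in each $|b_j|$.

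(ii) We have $\|a\|_2\le A_k+(\sum_{j>k}a_j^2)^{1/2}\le\rho_k$. Put $u^2=\sum_{k<j\le k'}a_j^2$ and $v^2=\sum_{j>k'}a_j^2$. By Cauchy–Schwarz,

$$\rho_{k'}\le A_k+\sqrt{k'}(u+v)\le A_k+\sqrt{2k'(u^2+v^2)}\le\sqrt{2k'/k}\,\rho_k.$$

(iii) On cell $j$, the function $\omega^\downarrow$ is at most its average over cell $j-1$, which is $2na_{j-1}$. Since $a_k\le A_k/k$,

$$\mathbb E_Q[\omega^2\mathbf 1\{J>k\}]\le2n\sum_{j>k}a_{j-1}a_j\le2n\Big(a_k^2+\sum_{j>k}a_j^2\Big)\le\frac{2n\rho_k^2}k.$$

(iv) Let $\gamma=1-1/\alpha$. Jensen's inequality on each cell gives $\|a\|_\alpha\le I_\alpha^{1/\alpha}(2n)^{-\gamma}$. Hölder's inequality gives $A_k\le k^\gamma\|a\|_\alpha$. Finally, $a_k\le k^{-1/\alpha}\|a\|_\alpha$, so

$$k\sum_{j>k}a_j^2\le k\,a_k^{2-\alpha}\|a\|_\alpha^\alpha\le k^{2\gamma}\|a\|_\alpha^2.\qquad\square$$

### A.2. Proofs of Section 4

**Proof of Theorem 4.1.** Let $\mathcal Y=\{0,1\}$ and $z=y$. For fixed $r>0$ and large $n$, set $Q_r(1)=r/n$. Take $(\omega(0),\omega(1))$ proportional to $(1,n^{3/4})$ and normalized to have mean one. The normalizer tends to one, so as $n\to\infty$,

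$$n^{1/4}\mu\to r,\qquad n^{1/4}\sqrt{I_2/n}\to\sqrt r.$$

Put $K=(2g(1/2)+4)^2$ and $E=\{n^{1/4}\overline\mu_n\ge K/2\}$. By scale invariance, $E$ is the same event in terms of $(y_i)_i$ for every $r$. Since $g(1/2)\sqrt K<K/2$, we have $Q_K^n(E)\ge1/2$ for large $n$.

For $r\le K/4$,

$$n\,\mathrm{KL}(Q_K\|Q_r)\to K\log(K/r)-K+r<K\log(K/r).$$

By (2), $Q_r^n(E)>\delta:=\frac14(r/K)^{2K}$ for large $n$. The assumed guarantee under $Q_r$ then forces $g(\delta)\sqrt r\ge K/2-r\ge K/4$. As $K\ge16$,

$$g(\delta)\ge\sqrt{K/r}=(4\delta)^{-1/(4K)}.$$

Varying $r$ covers all sufficiently small $\delta$. □

### A.3. Proofs of Section 5

**Proof of Corollary 5.1.** Lemma 2.1(i) implies

$$\max_jA_j\,r_{\mathcal F}(j)\le\mathcal N_{\mathcal F}(a)\le\sum_{\ell\ge0}A_{2^\ell}\,r_{\mathcal F}(2^\ell).\tag{P.6}$$

For the left inequality, delete the entries after $j$ and average over permutations of the first $j$. For the right one, split $a$ into dyadic blocks. The block starting at $2^\ell$ has $2^\ell$ entries, each at most $A_{2^\ell}/2^\ell$.

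By Lemma 2.1(iv), $\rho_j\le2(j/n_*)^\gamma$, and hence $A_j\le\min\{1,2(j/n_*)^\gamma\}$. Summing the geometric series in (P.6) gives $\mathcal N_{\mathcal F}(a)\lesssim n_*^{-\min\{\beta,\gamma\}}$. Theorem 5.2 yields the upper bound.

For the lower bound, fix $j\le n$. On a two-point space, give one point behavioral mass $q=j/(2n)$ and target mass $p=\min\{1,(I/2)^{1/\alpha}q^\gamma\}\ge q$. Then

$$I_\alpha\le p^\alpha q^{1-\alpha}+1\le I,\qquad A_j=p=\min\{1,\tfrac12(j/n_*)^\gamma\}.$$

Choosing $j=\lceil n_*\rceil$ and using (P.6) gives the first term of the rate. Choosing $j=\lceil\log(1/\delta)\rceil$ and using $\rho_j\ge A_j$ gives the second. □

**Proof of Theorem 5.3.** The score bound gives $\omega_{\theta'}\le\omega_\theta e^{G\|\theta'-\theta\|_2}$. Hence the zero set of the weight does not depend on $\theta$, and we may differentiate under the expectation. In particular, $\mathbb E_{P_\theta}g_\theta=0$, so

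$$\nabla\mu=\mathbb E_{P_\theta}[g_\theta(y)(f(z)-v)]\qquad\text{for every constant }v.\tag{P.7}$$

*Form of the gradient.* Write $\beta_M(w)=w^2/(M^2+w^2)$, $\beta_i=\beta_{\widehat M}(\omega_i)$, and $g_i=g_\theta(y_i)$. Let $\xi\ge0$ be the value of $uc'(u)/c(u)$ at $u=\widehat M/n$. Then

$$\nabla\widehat\omega_i=\widehat\omega_i(1-\beta_i)g_i+\widehat\omega_i(\beta_i+\xi)\nabla\log\widehat M.$$

These vectors sum to zero by (3). Eliminating $\nabla\log\widehat M$ gives

$$\nabla\widehat\mu=\frac1n\sum_i\widehat\omega_i(1-\beta_i)\,g_i\,(f(z_i)-\bar f),\tag{P.8}$$

where $\bar f\in[0,1]$ is the average of the $f(z_i)$ with weights proportional to $\widehat\omega_i(\beta_i+\xi)$. If all $\omega_i$ vanish, (P.8) holds with $\beta_i=1$ and $\bar f=0$. In either case $\|\nabla\widehat\mu\|_2\le G$.

The gradient error is thus at most $2G$, and we may assume $\rho=\rho_k\le1/2$. Let $\eta=\frac1n\sum_i\widehat\omega_i\beta_i$. By (P.8) and convexity in $\bar f$,

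$$\|\nabla\widehat\mu-\nabla\mu\|_2\le G\eta+\max_{v\in\{0,1\}}\Big\|\frac1n\sum_i\widehat\omega_ig_i(f(z_i)-v)-\nabla\mu\Big\|_2.$$

*The maximum.* For each $v$, regard $x=g_\theta(y)(f(z)-v)/G$ as an outcome in the unit ball. By (P.7), its target mean is $\nabla\mu/G$. Apply Theorem 5.1 to the class $x\mapsto(1+\langle u,x\rangle)/2$, with $u$ in a countable dense set of unit vectors. This class has $\mathcal N_{\mathcal F}(a)\le\|a\|_2\le\rho$. The maximum is therefore at most $52G\rho$, except with probability $2e^{-k}$.

*The term $\eta$.* For any level $M\le n$ and any $w>0$,

$$\frac{h_{2M}(w)}{h_M(w)}=\big(1-\tfrac34\beta_M(w)\big)^{-1/2}\ge1+\tfrac38\beta_M(w).$$

Thus $h_M\beta_M\le\frac83(h_{2M}-h_M)$. Now fix $M=2n\rho/k\le n$. If $\widehat M\le M$, applying this inequality at $\widehat M$ gives

$$\widehat\omega_i\beta_i\le\tfrac83\big(h_{2M}(\omega_i)-\widehat\omega_i\big).$$

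If $\widehat M>M$, or if all weights vanish, then

$$\widehat\omega_i\beta_i\le\widehat\omega_i-h_M(\omega_i)+\tfrac83\big(h_{2M}(\omega_i)-h_M(\omega_i)\big).$$

Averaging over $i$ yields, in all cases,

$$\eta\le\tfrac83\big(\nu_{2M}(\mathcal Z)-1\big)_++\tfrac{11}3\big(1-\nu_M(\mathcal Z)\big)_+.$$

We have $h_{2M}\le2h_M$ and $\mathbb E\nu_{2M}(\mathcal Z)\le1$. By (1) and (P.3), the first positive part is at most $(\sqrt{32}+8/3)\rho\le9\rho$, except with probability $e^{-k}$. By (1), (P.2), and (P.3), the second is at most $(3/2+\sqrt8+4/3)\rho\le6\rho$, except with probability $e^{-k}$. Hence $\eta\le46\rho$, and the total error is at most $98G\rho$. □

### A.4. Proofs of Section 6

**Proof of Lemma 6.1.** Since $\psi$ is odd, we must show that, for $u\ge0$,

$$-\log(1-u+u^2/2)\le\psi(u)\le\log(1+u+u^2/2).$$

All three functions vanish at zero, so we compare derivatives. We have $1/\psi'(u)=(1+u^2/3)^{3/2}$. The reciprocal derivative of the right side is

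$$1+\frac{u^2}{2(1+u)}\le1+\frac{u^2}2\le(1+u^2/3)^{3/2}.$$

The left side is nonincreasing for $u\ge1$. For $u<1$, its reciprocal derivative is

$$1+\frac{u^2}{2(1-u)}\ge1+\frac{u^2}2+\frac{u^4}{24}\ge(1+u^2/3)^{3/2}.\qquad\square$$

**Proof of Theorem 6.2.** Fix $\zeta\in(0,1/2)$ and $K>1/\zeta$. Put $x=K^{3/2}$ and $\eta=\sqrt{xK/n}$, with $n$ large. On $\mathcal Y=\{0,1,2\}$, let $z=\mathbf 1\{y=2\}$ and

$$\omega(0)=0,\qquad\omega(1)=K,\qquad\omega(2)=n\eta/K.$$

For $r\in\{1,K\}$, set $Q_r(2)=r/n$ and $Q_r(1)=(1-r\eta/K)/K$, and put the remaining mass on $0$. Then $\mathbb E_{Q_r}\omega=1$, so $P_r=\omega Q_r$ is a probability measure. The two problems share the same weight function. Their means and second moments satisfy

$$\mu_r=\frac{r\eta}K,\qquad\frac{n\eta^2}{I_2(P_r\|Q_r)}\ge\frac{x}{1+rx/K^2}.$$

Let $E=\{\overline\mu_n\ge(1-\zeta)\eta\}$. Outside $E$, the error in problem $K$ exceeds $\zeta\eta$. On $E$, the error in problem $1$ exceeds $(1-2\zeta)\eta$. The assumed guarantee gives

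$$Q_K^n(E)\ge1-Ce^{-c\zeta^2K/2},\qquad Q_1^n(E)\le C\exp\Big(-\frac{c(1-2\zeta)^2x}{1+K^{-1/2}}\Big).$$

Write the divergence as a sum of terms $p\log(p/q)-p+q$, and let $n\to\infty$. In $n\,\mathrm{KL}(Q_K\|Q_1)$, point $2$ contributes $K\log K-K+1$. By a second-order expansion, point $1$ contributes $\frac x2(1-1/K)^2$ in the limit, and point $0$ contributes that amount divided by $K-1$. These last two terms sum to $\frac x2(1-1/K)$. Hence, for large $n$,

$$n\,\mathrm{KL}(Q_K\|Q_1)\le\frac x2+K\log K.$$

For large $K$, inequality (2) now yields

$$\big(1-Ce^{-c\zeta^2K/2}\big)\Big(\frac{c(1-2\zeta)^2x}{1+K^{-1/2}}-\log C\Big)\le\frac x2+K\log K+\log2.$$

Divide by $x=K^{3/2}$, let $K\to\infty$, and then let $\zeta\to0$. This gives $c\le1/2$. □

## References

[1] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, A.M. Stuart, Importance sampling: intrinsic dimension and computational cost, Stat. Sci. 32 (2017).

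[2] L. Bottou et al., Counterfactual reasoning and learning systems: the example of computational advertising, J. Mach. Learn. Res. 14 (2013).

[3] O. Catoni, Challenging the empirical mean and empirical variance: a deviation study, Ann. Inst. Henri Poincaré Probab. Stat. 48 (2012).

[4] Y. Chandak et al., Universal off-policy evaluation, NeurIPS, 2021.

[5] S. Chatterjee, P. Diaconis, The sample size required in importance sampling, Ann. Appl. Probab. 28 (2018).

[6] K.P. Choi, On the medians of gamma distributions and an equation of Ramanujan, Proc. Am. Math. Soc. 121 (1994).

[7] S. Coste, M. Goldman, The Wasserstein cost of importance sampling, arXiv:2605.30055, 2026.

[8] J.-C. Deville, C.-E. Särndal, Calibration estimators in survey sampling, J. Am. Stat. Assoc. 87 (1992).

[9] L. Devroye, M. Lerasle, G. Lugosi, R.I. Oliveira, Sub-Gaussian mean estimators, Ann. Stat. 44 (2016).

[10] S.J. Dilworth, S.J. Montgomery-Smith, The distribution of vector-valued Rademacher series, Ann. Probab. 21 (1993).

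[11] D.A. Freedman, On tail probabilities for martingales, Ann. Probab. 3 (1975).

[12] T. Hesterberg, Weighted average importance sampling and defensive mixture distributions, Technometrics 37 (1995).

[13] A. Huang, L. Leqi, Z.C. Lipton, K. Azizzadenesheli, Off-policy risk assessment in contextual bandits, NeurIPS, 2021.

[14] E.L. Ionides, Truncated importance sampling, J. Comput. Graph. Stat. 17 (2008).

[15] N. Karampatziakis, J. Langford, P. Mineiro, Empirical likelihood for contextual bandits, NeurIPS, 2020.

[16] R. Latała, K. Oleszkiewicz, On the best constant in the Khinchin–Kahane inequality, Stud. Math. 109 (1994).

[17] C. Ma, B. Zhu, J. Jiao, M.J. Wainwright, Minimax off-policy evaluation for multi-armed bandits, IEEE Trans. Inf. Theory 68 (2022).

[18] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, Ann. Probab. 18 (1990).

[19] A.M. Metelli, A. Russo, M. Restelli, Minimax off-policy evaluation and learning with subgaussian and differentiable importance weighting, Artif. Intell. 348 (2025) 104419.

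[20] A. Montenegro, F. Mansutti, M. Mussi, M. Papini, A.M. Metelli, Reusing trajectories in policy gradients enables fast convergence, ICML, 2026.

[21] S.J. Montgomery-Smith, The distribution of Rademacher sums, Proc. Am. Math. Soc. 109 (1990).

[22] P. Orenstein, Robust importance sampling with adaptive winsorization, arXiv:1810.11130, 2018.

[23] M. Papini, A.M. Metelli, L. Lupo, M. Restelli, Optimistic policy optimization via multiple importance sampling, ICML, 2019.

[24] O. Sakhi, I. Aouali, P. Alquier, N. Chopin, Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning, NeurIPS, 2024.

[25] A. Vehtari, D. Simpson, A. Gelman, Y. Yao, J. Gabry, Pareto smoothed importance sampling, J. Mach. Learn. Res. 25 (2024).

[26] Y. Wan, Y. Li, X. Wu, Pessimistic offline policy learning under general risk functionals: a distributional approach, arXiv:2605.15620, 2026.

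[27] Y.-X. Wang, A. Agarwal, M. Dudík, Optimal and adaptive off-policy evaluation in contextual bandits, ICML, 2017.

[28] I. Waudby-Smith, L. Wu, A. Ramdas, N. Karampatziakis, P. Mineiro, Anytime-valid off-policy inference for contextual bandits, ACM/IMS J. Data Sci. 1 (2024).

[29] V.V. Yurinskii, Exponential bounds for large deviations, Theory Probab. Appl. 19 (1974).

[30] U. von Luxburg, O. Bousquet, Distance-based classification with Lipschitz functions, J. Mach. Learn. Res. 5 (2004).
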